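# Particle-Based Multivariate Distributional TD-Learning Can Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to learn multivariate return distributions is to move equally-weighted particles (EWP) along the semi-gradient of a maximum mean discrepancy. Wiltzer, Farebrother, Gretton and Rowland posed the convergence of this temporal-difference (TD) algorithm as an open problem. We answer it in the negative. For every energy kernel, every reward dimension $d\ge2$ and every number of particles $m\ge2$, there is a finite Markov chain on which tabular, on-policy EWP TD sends all particles to infinity. This happens with high probability, from an open set of initializations, for any reward function. For the usual energy distance, a single problem produces divergence for all $m\ge2$, and divergence can be made likely under ordinary random initialization. For that kernel the range of $d$ and $m$ is sharp: the iterates are always bounded if $d=1$ or $m=1$. Projecting the particles onto a ball does not restore convergence.

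## 1 Introduction

Distributional reinforcement learning estimates the law of an agent's return [BDM17]. With vector-valued rewards, the joint law determines the return distribution of every linear combination of the reward coordinates. This makes it useful for transfer and for risk-sensitive evaluation [ZCZ+21, WFG+24].

Two finite representations of the joint law are in common use. Categorical methods learn weights on a fixed support. Wiltzer et al. [WFGR24] gave a convergent categorical TD algorithm, but its accuracy guarantee needs a support that is exponentially large in the dimension. EWP methods instead learn the locations of $m$ atoms [NGV21, ZCZ+21]. For these, [WFGR24] showed that randomized dynamic programming attains error $\widetilde O(m^{-1/2})$, with polynomial dependence on the dimension. They identified the convergence of EWP TD-learning as an important open problem.

There are good reasons to expect convergence. The Bellman operator contracts the distance that the algorithm descends. In one dimension the algorithm is essentially quantile TD, which converges [LB22, RMA+24]. The classical counterexamples for TD share parameters between states [Bai95, TVR97], and tabular EWP TD shares none. The apparent difficulty has been that the loss is nonconvex, so that particles might stop at a poor local minimum.

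We show that the particles need not stop at all, and need not stay bounded. The proof treats a Markov chain as a circuit in which each state computes a local minimizer of its loss from the particles of its successors. When $d,m\ge2$, such circuits can produce any configuration, including configurations far outside the convex hull of their inputs. They can also cancel every perturbation of their inputs other than translations, rotations and dilations. Closing a circuit into a loop gives a stable spurious fixed point, and a small change of the transition probabilities makes it expand or rotate forever.

## 2 Background

**Multivariate return distributions.** Fixing a policy in a finite Markov decision process gives a transition matrix $P$ on a finite set $\mathcal X$. We take $P$ irreducible, with stationary law $\xi$. Given a reward $r:\mathcal X\to\mathbb R^d$ and a discount $\gamma\in(0,1)$, let $\eta^\pi(x)$ be the law of $\sum_{t\ge0}\gamma^tr(X_t)$ when $X_0=x$.

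**Energy distances.** For $\alpha\in(0,2)$, define
$$\mathrm{MMD}^2(p,q)=\mathbb E|Y-Z|^\alpha-\tfrac12\mathbb E|Y-Y'|^\alpha-\tfrac12\mathbb E|Z-Z'|^\alpha,$$
where $Y,Y'\sim p$ and $Z,Z'\sim q$ are independent. Then MMD is a metric on compactly supported laws [SR13]. Up to scale, these are exactly the rotation-invariant distances covered by the contraction theorem of [WFGR24]. The experiments of that paper use $\alpha=1$.

**EWP TD-learning.** A *configuration* $\theta\in(\mathbb R^d)^m$ represents the law $\frac1m\sum_i\delta_{\theta_i}$. A *table* $\Theta$ assigns a configuration to each state. Affine maps of $\mathbb R^d$ act on both particle by particle. Put $g(z)=|z|^{\alpha-2}z$, with $g(0)=0$, and
$$F_i(\theta,\phi)=\sum_{j=1}^m g(\phi_j-\theta_i)-\sum_{j\ne i}g(\theta_j-\theta_i).$$
Up to the factor $\alpha/m^2$, the force $F=(F_i)_i$ is minus the $\theta$-gradient of the squared MMD between $\theta$ and $\phi$. On observing a transition $Z_t=(X_t,X'_t)$, EWP TD [ZCZ+21; WFGR24, Section 4] changes only the entry at $X_t$:
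$$\Theta_{t+1}(X_t)=\Theta_t(X_t)+\lambda_tF\big(\Theta_t(X_t),\,r(X_t)+\gamma\Theta_t(X'_t)\big).\tag{1}$$
We write $\eta_t(x)$ for the law represented by $\Theta_t(x)$.

**Sampling and step sizes.** Sampling is on-policy. The transitions either come from one trajectory of $P$, or are independent with law $\xi(x)P(x,y)$. All results hold in both cases. Step sizes are deterministic, positive and nonincreasing, with $\Lambda_t=\sum_{k<t}\lambda_k\to\infty$. When $r=0$, the mean update is
$$h_P(\Theta)(x)=\xi(x)\sum_yP(x,y)F\big(\Theta(x),\gamma\Theta(y)\big).$$

**Symmetries.** For $s>0$, $R\in SO(d)$ and $b\in\mathbb R^d$,
$$F(sR\theta+b,sR\phi+b)=s^{\alpha-1}RF(\theta,\phi).\tag{2}$$
Let $\mathfrak g$ be the space of matrices $\beta I+\Omega$ with $\beta\in\mathbb R$ and $\Omega$ skew-symmetric. A linear map is *Hurwitz* if all its eigenvalues have negative real part.

Appendix A discusses related work, and Appendix B contains all proofs.

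## 3 Divergence of EWP TD-Learning

We first record the cases in which an elementary argument confines the particles.

**Proposition 1.** *Let $\alpha=1$. Suppose that $d=1$, or that $\gamma^2<1-(1-1/m)^2$, which always holds when $m=1$. Then the iterates (1) are bounded for every reward function, initialization and sequence of transitions.*

Our main result shows that boundedness fails for all other pairs $(d,m)$ once $\gamma$ is close to one.

**Theorem 1 (Divergence).** *Let $\alpha\in(0,2)$ and $d,m\ge2$. There is $\gamma_0<1$ such that, for every $\gamma\in(\gamma_0,1)$, there are a finite irreducible chain $P$, a nonempty open set $\mathcal U$ of tables, and constants $c,C>0$ with the following property.*

*Take any reward function $r$, any $\sigma_0>0$ with $\sigma_0\ge C\max_x|r(x)|$, and any $\Theta_0\in\sigma_0\mathcal U$. With probability at least $1-C\lambda_0\sigma_0^{\alpha-2}$, the following hold at every state $x$:*

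1. *For all $t$, each particle of $\Theta_t(x)$, and the mean of $\eta_t(x)$, has norm at least $c(\sigma_0^{2-\alpha}+\Lambda_t)^{1/(2-\alpha)}$.*
2. *$\mathrm{MMD}(\eta_t(x),\eta^\pi(x))\to\infty$.*

The theorem covers constant as well as Robbins–Monro step sizes, and its probability bound improves as the steps shrink. When $r=0$, the true law $\delta_0$ is exactly representable and $\sigma_0$ is arbitrary. Divergence can therefore start arbitrarily close to the correct answer. Since the means escape, even the implied value estimates diverge.

**Adding particles.** The chain in Theorem 1 depends on $m$. One might still hope that every fixed problem is solved once $m$ is large enough, as it is for dynamic programming. This is false.

**Theorem 2 (One problem for all $m$).** *Let $\alpha=1$ and $d\ge2$. There is a single finite irreducible problem $(P,r,\gamma)$ with the following property. For every $m\ge2$ there are a nonempty open set $\mathcal U_m$ and a constant $C_m$ such that, from any $\Theta_0\in\mathcal U_m$, with probability at least $1-C_m\sum_t\lambda_t^2$,*
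$$\mathrm{MMD}(\eta_t(x),\eta^\pi(x))\to\infty\qquad\text{for every }x.$$

Thus the dynamic programming bound of [WFGR24, Theorem 3] has no counterpart for (1), at any rate in $m$.

**Random initialization.** Divergence does not require a specially chosen starting point.

**Theorem 3.** *Let $\alpha=1$, $d,m\ge2$ and $\delta>0$. Let $\mu$ be a law on $\mathbb R^d$ whose support has nonempty interior. There are a finite irreducible chain, a discount $\gamma<1$ and $\bar\lambda>0$ with the following property. If $r=0$, $\lambda_0\le\bar\lambda$, and all particles are initialized independently from $\mu$, then $\max_x\mathrm{MMD}(\eta_t(x),\eta^\pi(x))\to\infty$ with probability at least $1-\delta$.*

**Projection.** One can force boundedness by projecting each particle onto a ball around the origin. The next result gives nonconvergent runs on which such a projection never acts.

**Theorem 4.** *For $\alpha,d,m,\gamma$ as in Theorem 1, there are a finite irreducible chain, a nonempty open set $\mathcal U$ and a constant $C$ with the following property. Let $r=0$, $\sigma>0$ and $\Theta_0\in\sigma\mathcal U$. With probability at least $1-C\sigma^{2\alpha-4}\sum_t\lambda_t^2$, all particles keep their norms in $[\sigma/2,3\sigma/2]$ forever, and $(\eta_t)$ does not converge.*

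## 4 Stable Spurious Fixed Points

All four theorems rest on one construction. Fix $\alpha\in(0,2)$ and $d,m\ge2$. Let $\mathcal C$ be the set of configurations with distinct particles, which is open and connected. Two configurations are *disjoint* if they share no point. Near a disjoint pair in $\mathcal C$, the force $F$ is smooth. There we write $K=-D_\theta F$, which is symmetric, and $B=D_\phi F$.

**Definition 1.** A *gate* consists of an output $\theta\in\mathcal C$, finitely many inputs $\phi^k\in\mathcal C$ disjoint from $\theta$, and weights $p_k>0$, such that

1. $\sum_kp_kF(\theta,\phi^k)=0$;
2. the *stiffness* $\bar K=\sum_kp_kK(\theta,\phi^k)$ is positive definite;
3. the vectors $F(\theta,\phi^k)$ span $\mathbb R^{md}$.

Inputs may repeat, and the weights may be rescaled by a common factor. After normalization they will be the transition probabilities of one state. The first two conditions make $\theta$ a strict local minimizer of that state's loss. The third lets us move $\theta$ by changing the weights.

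**Circuits.** Fix *sources* $\omega=(\omega^a)_{a\in\mathcal A}$ that are the inputs of some gate and whose particles affinely span $\mathbb R^d$. Lemma 2 provides them. We regard $\omega$ as a point of $E=(\mathbb R^{md})^{\mathcal A}$.

A *circuit* is a finite tree of gates, defined recursively. It is either a gate whose inputs are exactly the sources, or a gate each of whose inputs is the output of a circuit. The output of a circuit is the output of its last gate.

**Proposition 2.** *Every configuration in $\mathcal C$ is the output of a circuit.*

This would be false for $m=1$, because a lone particle at rest lies in the convex hull of its targets. With two particles, the second can be at rest without being at the mean of its targets. Its repulsion and their attraction then fail to cancel at the first particle. If the targets of the first particle lie almost tangentially along a curved boundary, their inward pull is weak, and the leftover force pushes it outside.

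**Jacobians.** The Jacobian $J:E\to\mathbb R^{md}$ of a circuit is the derivative of its output with respect to the sources, at fixed weights. It is given recursively by
$$J=\bar K^{-1}\sum_kp_kB(\theta,\phi^k)J^k,\tag{3}$$
where $J^k$ is the Jacobian of the $k$th input. The Jacobian of a source is the corresponding coordinate projection. Differentiating (2) and using the balance of forces shows that a circuit with output $\theta$ satisfies
$$J(A\omega+b)=A\theta+b\qquad(A\in\mathfrak g,\ b\in\mathbb R^d).\tag{4}$$
So no circuit can remove a perturbation in $N=\{A\omega+b:A\in\mathfrak g,\ b\in\mathbb R^d\}$. All other perturbations can be removed.

**Proposition 3.** *There is a linear projection $Q$ of $E$ onto $N$ with the following property. One can choose circuits with outputs $\omega^a$, $a\in\mathcal A$, whose combined Jacobian $E\to E$ is arbitrarily close to $Q$.*

**Closing the loop.** We feed these outputs back to the sources, enlarged enough to offset the discount. We then slow the source states down by splitting each into many copies, so that on-policy sampling visits each copy rarely.

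**Definition 2.** An irreducible chain $P$ and a table $\Theta_*$ form a *stable profile* if

1. for each $x$, the output $\Theta_*(x)$, inputs $\gamma\Theta_*(y)$ and weights $P(x,y)$, over $y$ with $P(x,y)>0$, form a gate;
2. the particles of $\Theta_*$ span $\mathbb R^d$, and $Dh_P(\Theta_*)$ induces a Hurwitz map on the quotient by $\mathfrak g\Theta_*$.

The first condition gives $h_P(\Theta_*)=0$. By (2), $Dh_P(\Theta_*)$ then vanishes on $\mathfrak g\Theta_*$, so the induced map is well defined. Let $\mathsf e$ be the first coordinate vector of $\mathbb R^d$.

**Proposition 4.** *There are $\gamma_0<1$ and $C_0$ such that every $\gamma\in(\gamma_0,1)$ admits a stable profile whose particles all lie within $C_0(1-\gamma)^{2/3}$ of $\mathsf e$.*

A stable profile restores its shape but is neutral to rotation and dilation. A small change of $P$ therefore makes it drift in either of these directions without losing its shape. This gives Theorems 1, 3 and 4. For Theorem 2, two particles per state follow an expanding profile, while the rewards pin the other $m-2$ in place.

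## 5 Conclusion

Tabular, on-policy EWP TD admits no general convergence guarantee for any energy kernel. For the usual energy distance, it is bounded on every finite problem exactly when $d=1$ or $m=1$. A convergence theorem for particle methods must therefore restrict the problem or the initialization, or change the update.

The construction gives no numerical value for $\gamma_0$ or for the number of states. It does not cover Gaussian kernels or synchronous sweeps. It also leaves open whether projected EWP TD becomes accurate as $m\to\infty$ on a fixed problem, since only two particles per state escape in Theorem 2.

## Appendix A: Further Discussion of Related Work

**Analysis techniques.** The boundary arguments for Propositions 2 and 3 adapt an idea from the theory of invariant regions for parabolic systems: a normal to such a region must be a left eigenvector of the coefficient matrices [Wei75, CCS77]. The end of Proposition 3 uses the classical identity for conformal vector fields. The eigenvalue splitting in Proposition 4 is standard singular perturbation theory [KKO86]. Lemma 4 is a lock-in estimate in the spirit of [Bor02], proved by the Poisson-equation method [BMP90]. The pinned particles in Theorem 2 form a fixed point of quantile dynamic programming [RMA+24].

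**Distributional TD algorithms.** Recent finite-sample results cover categorical TD [KH26] and scalar quantile TD [CLPZ26]. Bellman contraction has been extended to sliced divergences and further kernels [DT26a, DT26b], but contraction does not decide the behaviour of (1). The sliced Cramér loss of [DT26a], averaged exactly over directions, is a multiple of our loss with $\alpha=1$, so the counterexamples apply to it. The closest earlier divergence result is the on-policy spiral of [TVR97], which uses a specially designed nonlinear approximator shared across states. Here the standard tabular representation is fixed, and only the problem is designed.

**Fixed targets.** MMD flows toward a fixed law are studied in [AKSG19, CCCF26, RSW26]. For energy kernels and suitable target densities, [RSW26] prove that finite particle systems stay bounded and approach the critical set. They also exhibit saddle equilibria. Our results show that both boundedness and approach to equilibrium fail once the target is bootstrapped.

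## Appendix B: Proofs

### B.1 Stable Spurious Fixed Points: Section 4

#### B.1.1 Local gates

For $z\neq0$, let
$$H(z)=Dg(z)=|z|^{\alpha-2}\big(I-(2-\alpha)zz^\top/|z|^2\big).$$
This matrix is even in $z$ and homogeneous of degree $\alpha-2$. Its kernel lies in $\mathbb Rz$, and its trace $(d+\alpha-2)|z|^{\alpha-2}$ is positive. The $(i,j)$ block of $B(\theta,\phi)$ is $H(\phi_j-\theta_i)$.

For $\Delta\in(\mathbb R^d\setminus\{0\})^m$, write $\mathbf g(\Delta)=(g(\Delta_i))_i$ and $\mathbf H(\Delta)=\operatorname{diag}(H(\Delta_i))_i$. Fix $\theta\in\mathcal C$. At the pair $(\theta,\theta+\epsilon\Delta)$, as $\epsilon\downarrow0$,
$$F=\epsilon^{\alpha-1}\mathbf g(\Delta)+O(\epsilon),\qquad K=\epsilon^{\alpha-2}\mathbf H(\Delta)+O(1),\qquad B=\epsilon^{\alpha-2}\mathbf H(\Delta)+O(1).\tag{5}$$
Indeed, the terms of $F_i$ with $j\ne i$ are smooth and cancel at $\epsilon=0$.

Let $\mathcal Z=\{-2,\dots,2\}^d\setminus\{0\}$ and $\mathcal D=\mathcal Z^m$. Let $\mathcal S$ be the space of symmetric block-diagonal matrices with $m$ blocks of size $d$.

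**Lemma 1.** *The sums $\sum_{z\in\mathcal Z}H(z)$ and $\sum_{\Delta\in\mathcal D}\mathbf H(\Delta)$ are positive multiples of the identity. The $H(z)$ span the symmetric matrices, and the $\mathbf H(\Delta)$ span $\mathcal S$. The $\mathbf g(\Delta)$ sum to zero and span $\mathbb R^{md}$.*

*Proof.* The sum of $H$ over $\mathcal Z$, or over $\{-1,0,1\}^d\setminus\{0\}$, commutes with signed permutations and has positive trace. It is therefore a positive multiple of $I$. Hence the span of $H$ over the smaller set contains each $zz^\top$ with $z$ in that set, and so all symmetric matrices.

Doubling one block $z$ of $\Delta$ changes only that block of $\mathbf H(\Delta)$, by a nonzero multiple of $H(z)$. This shows that the $\mathbf H(\Delta)$ span $\mathcal S$. Negating one block proves the claims about $\mathbf g$. ∎

**Lemma 2.**

(a) *There is a gate whose input particles affinely span $\mathbb R^d$.*

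(b) *(Retuning.) The output of a circuit can be moved to any nearby configuration by changing the weights of its last gate. The Jacobian varies continuously.*

(c) *There is $c>0$ with the following property. Take two circuits with output $\theta$ and Jacobians $J,J'$, and $S\in\mathcal S$ with $\|S\|\le c$. Feeding retuned copies of them into one new gate gives circuits with output $\theta$ whose Jacobians tend to*
$$\tfrac12(J+J')+S(J-J').\tag{6}$$
*The inputs of the new gate tend to $\theta$, and after rescaling its weights, its stiffness tends to $I$.*

*Proof.* Suppose a matrix $G$ has full row rank and $Gp=0$ for a positive vector $p$. Every nearby $G'$ has the positive null vector $p-(G')^+G'p$, where $(G')^+$ is the pseudoinverse. This vector is continuous in $G'$. Applying this to the matrix of forces proves (b).

For (a), use inputs $\theta+\epsilon\Delta$, $\Delta\in\mathcal D$. By (5), Lemma 1 and the same observation, suitable weights $1+o(1)$ balance the forces exactly. For small $\epsilon$ they give a gate.

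For (c), let $\sum_\Delta\mathbf H(\Delta)=\kappa I$. If $c$ is small, we can write $\kappa S=\sum_\Delta s_\Delta\mathbf H(\Delta)$ with $|s_\Delta|<1/2$. Use each input $\theta+\epsilon\Delta$ twice. Obtain it once by retuning the first circuit, with weight $1/2+s_\Delta$, and once by retuning the second, with weight $1/2-s_\Delta$. An $o(1)$ correction of the weights again gives a gate, with stiffness $\kappa\epsilon^{\alpha-2}(I+o(1))$. Equations (3) and (5) give the limit (6). ∎

#### B.1.2 Every configuration is an output

Let $\mathcal R\subset\mathcal C$ be the set of outputs of circuits. By Lemma 2 it is nonempty and open.

**Lemma 3.** *Suppose $\theta\in\mathcal C\setminus\mathcal R$ lies on the boundary of an open Euclidean ball contained in $\mathcal R$, with outward normal $n=(n_1,\dots,n_m)$. Then exactly one block $n_i$ is nonzero. Moreover, $n\cdot F(\theta,\phi)\le0$ for all $\phi\in\mathcal R$ disjoint from $\theta$.*

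*Proof.* Suppose first that these forces $F(\theta,\phi)$ generate $\mathbb R^{md}$ as a convex cone. Fix finitely many that do so. Any bounded family of vectors can then be written as strictly positive combinations of them, with bounded coefficients.

Perturb each $\Delta\in\mathcal D$ slightly, and change its sign if needed, so that $n\cdot\Delta<0$. Since $\mathbf H$ is even, $\sum_\Delta\mathbf H(\Delta)$ remains positive definite. For small $\epsilon$, the configurations $\theta+\epsilon\Delta$ lie in $\mathcal R$. Give each the weight $\epsilon^{1-\alpha}$. By (5) their total force is bounded, so the fixed family cancels it with bounded positive weights. The total stiffness is $\epsilon^{-1}\sum_\Delta\mathbf H(\Delta)+o(\epsilon^{-1})$, which is positive definite. This gives a circuit with output $\theta$, a contradiction.

Hence some $u\ne0$ satisfies $u\cdot F(\theta,\phi)\le0$ for all such $\phi$. By (5), for $\Delta$ with nonzero blocks,
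$$u\cdot\mathbf g(\Delta)\le0\quad\text{whenever }n\cdot\Delta<0.\tag{7}$$
By continuity and oddness, $u\cdot\mathbf g(\Delta)=0$ whenever $n\cdot\Delta=0$.

Let $n_i\ne0$ and $j\ne i$. Any $z\neq0$ is the $j$th block of some $\Delta$ with nonzero blocks and $n\cdot\Delta=0$. Choose a nonzero $w\perp n_j$, which exists because $d\ge2$. Differentiating in the $j$th block along $w$ gives $u_j^\top H(z)w=0$ for all $z$. The $H(z)$ span the symmetric matrices, so $u_j=0$.

If $n$ had two nonzero blocks, this would force $u=0$. So only $n_i$ is nonzero. Then (7) says that $u_i\cdot z\le0$ whenever $n_i\cdot z<0$. Thus $u$ is a positive multiple of $n$. ∎

*Proof of Proposition 2.* Write $\mathbb B(o,s)$ for an open Euclidean ball and $\Pi(o,s)=\prod_i\mathbb B(o_i,s)$.

**Step 1: if $\mathbb B(o,s)\subset\mathcal R$ and $\Pi(o,s)\subset\mathcal C$, then $\Pi(o,s)\subset\mathcal R$.** Fix $s'<s$. For $p\ge2$, consider the increasing compact sets
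$$S_p=\Big\{\theta:\sum_i|\theta_i-o_i|^p\le(s')^p\Big\}\subset\mathcal C.$$
Suppose one of them is not contained in $\mathcal R$. By compactness there is a least such $p$, and $p>2$. The interior of $S_p$ is covered by the earlier sets. So any $\theta\in S_p\setminus\mathcal R$ lies on the $C^2$ boundary of $S_p$, and is touched by a ball inside $\mathcal R$.

The normal at $\theta$ has blocks $|\theta_i-o_i|^{p-2}(\theta_i-o_i)$. By Lemma 3, $\theta$ differs from $o$ in only one block. Then $\theta\in S_2\subset\mathcal R$, a contradiction. Letting $p\to\infty$ and $s'\uparrow s$ proves the claim.

**Step 2: crossing a face of the product.** Suppose $\mathcal R\ne\mathcal C$. Since $\mathcal C$ is connected, $\mathcal R$ has a boundary point in $\mathcal C$. Choose $o\in\mathcal R$ so close to it that $s=\operatorname{dist}(o,\mathcal R^c)$ satisfies $\Pi(o,2s)\subset\mathcal C$. Step 1 gives $\Pi(o,s)\subset\mathcal R$. By Lemma 3, after relabelling, a nearest point of $\mathcal R^c$ has the form
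$$\theta=(o_1+sv,o_2,\dots,o_m),\qquad|v|=1.$$

The function $y\mapsto v\cdot g(y-\theta_1)$ is analytic and nonconstant on the connected set $\mathbb R^d\setminus\{\theta_1\}$. So there are $y,y'\in\mathbb B(o_2,s/4)$ with $v\cdot g(y'-\theta_1)>v\cdot g(y-\theta_1)$. Put
$$\theta'=(\theta_1,y,o_3,\dots,o_m),\qquad o'=(o_1+\tfrac s2v,\,y,o_3,\dots,o_m).$$
The closed ball of radius $s/2$ about $o'$ lies in $\Pi(o,s)\cup\{\theta'\}$. Its outward normal at $\theta'$ is $(v,0,\dots,0)$.

Take a unit vector $w\perp v$. For small $\epsilon>0$, the configuration
$$\phi^\epsilon=(\theta_1+\epsilon w-\epsilon^2v/s,\ y',\ o_3+\epsilon w,\dots,o_m+\epsilon w)$$
lies in $\Pi(o,s)$ and is disjoint from $\theta'$. Since $v\cdot g(\epsilon w-\epsilon^2v/s)=O(\epsilon^\alpha)$,
$$v\cdot F_1(\theta',\phi^\epsilon)\longrightarrow v\cdot g(y'-\theta_1)-v\cdot g(y-\theta_1)>0.$$
Lemma 3 therefore forces $\theta'\in\mathcal R$.

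The whole closed ball now lies in $\mathcal R$. So does $\mathbb B(o',s'')$ for some $s''\in(s/2,s)$. Step 1 gives $\Pi(o',s'')\subset\mathcal R$. This product contains $\theta$, a contradiction. ∎

#### B.1.3 Cancelling perturbations

*Proof of Proposition 3.* Let $\mathcal J(\theta)$ be the closure of the set of Jacobians of circuits with output $\theta$. By Proposition 2 it is nonempty for every $\theta\in\mathcal C$. Let $\mathcal V(\theta)$ be the span of its differences.

**Step 1: $\mathcal J(\theta)$ is an affine space.** By Lemma 2(c), $\mathcal J(\theta)$ is closed under the operation (6). Taking $S=0$ shows that it is convex. General $S$ shows that $S\mathcal V(\theta)\subset\mathcal V(\theta)$ for all $S\in\mathcal S$.

Suppose $\mathcal J(\theta)$ is not its whole affine hull. Using the Frobenius inner product, enlarge a relative ball inside it until the ball touches the relative boundary, at $J_0$. Let $M\in\mathcal V(\theta)$ be the outward unit normal there. By convexity, $\langle M,J-J_0\rangle\le0$ on $\mathcal J(\theta)$.

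Let $T\in\mathcal V(\theta)$ be orthogonal to $M$. For a suitable $C$ and all small $t$, both points $J_0\pm tT-Ct^2M$ lie in the ball. Applying (6) to them gives
$$-Ct^2+2t\langle M,ST\rangle\le0$$
for both signs of $t$. Hence $\langle SM,T\rangle=0$. It follows that $SM\in\mathbb RM$ for every $S\in\mathcal S$. A nonzero column of $M$ is then a common eigenvector of all of $\mathcal S$, which is impossible for $d\ge2$.

So $\mathcal J(\theta)$ is affine. Symmetric matrices generate the full matrix algebra, so $\mathcal V(\theta)$ is invariant under left multiplication by all block-diagonal matrices. These allow arbitrary row operations within each block. Writing $T_i$ for the $i$th block of rows, there are therefore subspaces $N_i(\theta)\subset E$ with
$$\mathcal V(\theta)=\{T:\ T_i\text{ vanishes on }N_i(\theta)\text{ for each }i\}.\tag{8}$$

**Step 2: all the spaces $N_i(\theta)$ coincide.** Fix $v\in E$. Take a circuit with output $\theta$ whose last gate, with data $(\phi^k,p_k,J^k)$, is fed by circuits. Choose linear functionals $l_k$ with $\sum_kl_k(f)F(\theta,\phi^k)=f$ for all $f$.

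Now take any circuit with output $\phi$ disjoint from $\theta$, and with Jacobian $J^\phi$. Add it as an input of small weight $t$, and replace $p_k$ by $p_k-t\,l_k(F(\theta,\phi))$. The result is again a circuit with output $\theta$. Let $u(t)$ be its Jacobian applied to $v$. Differentiating (3) gives
$$\bar Ku'(0)=B(\theta,\phi)J^\phi v-K(\theta,\phi)u(0)-\Gamma F(\theta,\phi),\tag{9}$$
where
$$\Gamma f=\sum_kl_k(f)\big[B(\theta,\phi^k)J^kv-K(\theta,\phi^k)u(0)\big].$$
The matrix $\Gamma$ does not depend on the added circuit.

Suppose $v\in N_i(\theta)$. Then the block $u_i(t)$ is constant. Subtracting (9) for two circuits with output $\phi$ gives $[\bar K^{-1}B(\theta,\phi)Tv]_i=0$ for all $T\in\mathcal V(\phi)$. By Lemma 2(c) we may let $\bar K\to I$, so
$$\sum_jH(\phi_j-\theta_i)T_jv=0.$$
The blocks $T_j$ can be multiplied independently by arbitrary matrices, and $H$ is never the zero matrix. Hence every $T_jv$ is zero.

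Thus $N_i(\theta)\subset N_j(\phi)$ for all $i,j$ and all disjoint $\theta,\phi$. Any two configurations are disjoint from a common third one. So all these spaces equal a single space $N'$, and $N\subset N'$ by (4).

**Step 3: each $v\in N'$ defines a vector field on $\mathbb R^d$.** Fix $v\in N'$. The response $V(\phi)=J^\phi v$ depends only on $\phi$, and the left side of (9) vanishes. The first block of (9) then reads
$$\sum_jH(\phi_j-\theta_1)\big(V_j(\phi)-V_1(\theta)\big)=\sum_j\Big(b+\sum_{k=1}^m\Gamma_kg(\phi_j-\theta_k)\Big).\tag{10}$$
Here the vector $b$ and the $d\times d$ matrices $\Gamma_k$ depend on $\theta$ but not on $\phi$.

Suppose $\phi_j=\phi'_{j'}=y$. Form $\tilde\phi$ and $\tilde\phi'$ by replacing $y$ in each by the same new point. Add (10) for $\phi$ and $\tilde\phi'$, and subtract it for $\tilde\phi$ and $\phi'$. The right sides cancel, as do the terms containing $V_1(\theta)$. What remains shows that
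$$H(y-\theta_1)\big(V_j(\phi)-V_{j'}(\phi')\big)$$
stays bounded as $\theta_1\to y$. Since $H$ has negative degree, Lemma 1 gives $V_j(\phi)=V_{j'}(\phi')$. We may therefore write $V_j(\phi)=V(\phi_j)$ for a single field $V:\mathbb R^d\to\mathbb R^d$.

A function whose sum over every $m$ distinct points vanishes is zero. So (10) gives, with $z=\theta_1$,
$$H(y-z)\big(V(y)-V(z)\big)=b+\sum_k\Gamma_kg(y-\theta_k),\qquad y\notin\{\theta_1,\dots,\theta_m\}.\tag{11}$$

**Step 4: the field is an infinitesimal similarity.** Fix $y_0$. For each $z\in y_0-\mathcal Z$, choose $\theta$ avoiding $y_0$ with $\theta_1=z$. Summing (11) shows that $\big(\sum_zH(y-z)\big)V(y)$ is smooth near $y_0$. The matrix is invertible there by Lemma 1. Hence $V$ is smooth everywhere.

The left side of (11) is now smooth near $\theta_k$ for $k\ge2$. The derivative $\Gamma_kH(y-\theta_k)$ must therefore stay bounded there, which forces $\Gamma_k=0$.

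Put $y=z\pm tw$ in (11), with $|w|=1$, and add the two identities. As $t\downarrow0$,
$$t^\alpha\big(H(w)D^2V(z)[w,w]+o(1)\big)=2b.$$
Thus $b=0$ and $H(w)D^2V(z)[w,w]=0$. In particular,
$$D^2V(z)[w,w]\in\mathbb Rw.\tag{12}$$

With $A=DV(z)$, the leading term of (11) gives
$$(A-\Gamma_1)w=(2-\alpha)(w^\top Aw)w.$$
Every unit vector is an eigenvector of $A-\Gamma_1$, so this matrix is scalar. Hence $w^\top Aw=s(z)$ does not depend on $w$; that is, $DV+DV^\top=2sI$. Differentiating this identity and permuting indices gives
$$\partial_i\partial_jV_k=\delta_{jk}\partial_is+\delta_{ik}\partial_js-\delta_{ij}\partial_ks.$$
So $D^2V[w,w]=2(w\cdot\nabla s)w-\nabla s$. By (12), $\nabla s$ is parallel to every $w$, and hence is zero. Therefore $D^2V=0$, and $V(y)=Ay+b'$ with $A\in\mathfrak g$.

**Step 5: the projection.** For $v\in N'$ define $Qv=(V(\omega^a))_a$. This is linear in $v$, lies in $N$ by Step 4, and equals $v$ on $N$ by (4). Extend $Q$ by zero on a complement of $N'$. The $a$th component of $Q$ agrees on $N'$ with every element of $\mathcal J(\omega^a)$. By Step 1 and (8), it belongs to $\mathcal J(\omega^a)$. ∎

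#### B.1.4 Closing the loop

*Proof of Proposition 4.* Call a square matrix *good* if all but at most $\dim\mathfrak g$ of its eigenvalues, counted with multiplicity, have negative real part. This is an open condition.

**Step 1: equal depths.** Choose circuits as in Proposition 3. Lemma 2(c), with two equal circuits and $S=0$, adds one gate on top of a subcircuit with an arbitrarily small change of Jacobian. Working upward from the sources, we may therefore assume that all paths from an output to a source contain the same number $\ell-1\ge1$ of gates.

The combined Jacobian is the identity on $N$. We take it so close to $Q$ that its induced map on $E/N$ has spectral radius below $1/2$. These circuits are now fixed, independently of $\gamma$.

**Step 2: offsetting the discount.** Put $L=(1-\gamma)^{-2/3}$ and $\tilde\omega=\omega+L\mathsf e$. As $\gamma\uparrow1$, we have $(1-\gamma)L\to0$, and so $\gamma^{-\ell}\tilde\omega-L\mathsf e\to\omega$. For $\gamma$ close to one, retune the outputs to this point, and then translate every configuration by $L\mathsf e$. The circuits now have sources $\tilde\omega$ and outputs $\gamma^{-\ell}\tilde\omega$. By (4), their combined Jacobian $J$ satisfies
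$$\gamma^\ell J(A\tilde\omega+b)=A\tilde\omega+\gamma^\ell b.$$
On $N$, the map $\gamma^\ell J-I$ thus has eigenvalue $0$ with multiplicity $\dim\mathfrak g$, and otherwise eigenvalue $\gamma^\ell-1$. On $E/N$ it is Hurwitz for $\gamma$ close to one, by continuity. So it is good.

Fix such a $\gamma$. Add one more gate, the *top gate*, to each circuit by Lemma 2(c). Let $J'$ be the new combined Jacobian. Let $\hat K=\operatorname{diag}(\hat K_a)$ collect the rescaled stiffnesses of the top gates. We can take $J'$ so close to $J$, and $\hat K$ so close to $I$, that $\hat K(\gamma^\ell J'-I)$ is good.

**Step 3: the chain.** Create one state for each gate. Number the levels from $1$, next to the sources, to $\ell$, at the top. At a state of level $j$, let $\Theta_*$ be $\gamma^j$ times the output of its gate. The top state $a$ then holds $\tilde\omega^a$.

Each state moves to the gates that feed it, with probabilities proportional to their weights. A state of level $1$ moves to top state $a$ in place of source $a$. Every gate of level $1$ uses all sources, so the chain is irreducible. By (2), the first condition of Definition 2 holds. All particles lie within a distance of $L\mathsf e$ that is bounded uniformly in $\gamma$.

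With $\bar K_x$ the stiffness at state $x$, the linearization is
$$(Dh_P\,\delta)(x)=\xi(x)\Big[-\bar K_x\delta(x)+\gamma\sum_yP(x,y)B\big(\Theta_*(x),\gamma\Theta_*(y)\big)\delta(y)\Big].\tag{13}$$
Write it in blocks $G_{ij}$, with index $1$ for the top states and $2$ for the rest. The block $G_{22}$ is block triangular with negative definite diagonal blocks, so it is Hurwitz. Eliminating the lower levels one at a time by (3) gives
$$G_{11}-G_{12}G_{22}^{-1}G_{21}=\operatorname{diag}(c_a\hat K_a)\,(\gamma^\ell J'-I),$$
where $c_a>0$ is defined by $\xi(a)\bar K_a=c_a\hat K_a$.

**Step 4: slowing the top states.** Replace top state $a$ by $n_a=\lceil c_a/\epsilon\rceil$ copies with the same configuration and outgoing transitions. Divide its incoming probabilities equally among them. Each copy has stationary mass $\xi(a)/n_a$, and the other masses are unchanged.

The new linearization has two complementary invariant subspaces. The first consists of perturbations supported on the copies and summing to zero over the copies of each $a$. There it acts by the Hurwitz blocks $-c_a\hat K_a/n_a$. The second consists of perturbations that agree across copies. There it is
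$$G_\epsilon=\begin{pmatrix}\epsilon C_\epsilon G_{11}&\epsilon C_\epsilon G_{12}\\G_{21}&G_{22}\end{pmatrix},\qquad C_\epsilon=\operatorname{diag}\Big(\frac{I}{\epsilon n_a}\Big)\to\operatorname{diag}\Big(\frac{I}{c_a}\Big).$$

As $\epsilon\downarrow0$, all but $\dim E$ eigenvalues of $G_\epsilon$ tend to those of $G_{22}$. The Schur determinant formula gives, locally uniformly in $z\in\mathbb C$,
$$\epsilon^{-\dim E}\det(\epsilon z-G_\epsilon)\to\det(-G_{22})\det\big(z-\hat K(\gamma^\ell J'-I)\big).$$
So the remaining eigenvalues, divided by $\epsilon$, tend to those of a good matrix. For small $\epsilon$ the full linearization is therefore good.

The linearization vanishes on $\mathfrak g\Theta_*$, which has dimension $\dim\mathfrak g$ because the particles span $\mathbb R^d$. It is thus Hurwitz on the quotient. Finally, dividing $\Theta_*$ by $L$ preserves Definition 2 and gives the stated distance from $\mathsf e$. ∎

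### B.2 Divergence of EWP TD-Learning: Section 3

#### B.2.1 The bounded cases

*Proof of Proposition 1.* Let $\bar r=\max_x|r(x)|$. We show that for all large $M$, one update cannot take a particle out of the ball of radius $M$ if all particles start in it. Since $|F_i|\le2m$, only particles with $|\theta_i|>M-2m\lambda_0$ need attention.

Every target has norm at most $\bar r+\gamma M$. Put $\kappa=(\bar r+\gamma M)/(M-2m\lambda_0)$, which tends to $\gamma$ as $M\to\infty$. The direction from $\theta_i$ to a target makes an angle of at most $\arcsin\kappa$ with $-\theta_i$. Hence
$$\frac{\theta_i}{|\theta_i|}\cdot F_i\le(m-1)-m\sqrt{1-\kappa^2}.$$
When $d=1$ the angle is zero, and the bound is $-1$. Under either hypothesis it is at most some $-c<0$ for all large $M$. Then
$$|\theta_i+\lambda_tF_i|^2\le|\theta_i|^2-2c\lambda_t|\theta_i|+4m^2\lambda_t^2\le|\theta_i|^2$$
once $M$ is large enough. ∎

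#### B.2.2 Noise and drift near a stable profile

In both sampling models, $(Z_t)$ is an irreducible Markov chain on the pairs with $P(x,y)>0$. Its stationary law is $\xi(x)P(x,y)$.

**Lemma 4.** *Let $(Z_t)$ be a finite irreducible Markov chain, $\tau$ a stopping time, and $(a_t)$ deterministic, positive and nonincreasing. Let the vector $U_t$ and the scalar $y_t$ be functions of $Z_0,\dots,Z_{t-1}$. Let $\chi(u,z)$ be bounded and Lipschitz in $u$, with stationary mean $\bar\chi(u)$. Suppose $y_0\le l<l'$ and, for $t<\tau$,*

1. *$|U_{t+1}-U_t|+|y_{t+1}-y_t|\le Ca_t$;*
2. *if $y_t>l$, then $y_{t+1}\le y_t+a_t\chi(U_t,Z_t)+Ca_t^2$ and $\bar\chi(U_t)\le0$.*

*Then $\mathbb P(y_t\ge l'\text{ for some }t\le\tau)\le C'\sum_ta_t^2$, where $C'$ depends only on the chain, $\chi$, $C$ and $l'-l$.*

*If $\sum_ta_t^2<\infty$, the first condition alone implies that the sums*
$$S_n=\sum_{t<n\wedge\tau}a_t\big(\chi(U_t,Z_t)-\bar\chi(U_t)\big)$$
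*are almost surely bounded.*

*Proof.* Put $\Sigma=\sum_ta_t^2$, and let $\mathsf P$ be the transition operator of $(Z_t)$. By irreducibility, the equation $\psi-\mathsf P\psi=\chi-\bar\chi$ has a solution that is bounded and Lipschitz in $u$. Split the summand of $S_n$ as
$$a_t\big[\psi(U_t,Z_{t+1})-\mathsf P\psi(U_t,Z_t)\big]+a_t\big[\psi(U_t,Z_t)-\psi(U_t,Z_{t+1})\big].$$
The first terms sum to a martingale $M_n$, with $\mathbb E\sup_nM_n^2=O(\Sigma)$ by Doob's inequality. Summation by parts, monotonicity of $a_t$ and the first condition bound the sum of the second terms by $O(a_0+\Sigma)$. This proves the last claim.

Suppose $y_n\ge l'$ with $n\le\tau$. Summing the increments from the last earlier time at which $y_t\le l$ gives
$$l'-l\le2\sup_k|M_k|+O(a_0+\Sigma).$$
Since $a_0\le\sqrt\Sigma$, for small $\Sigma$ this forces $\sup_k|M_k|\ge(l'-l)/4$. That event has probability $O(\Sigma)$. For other $\Sigma$ the bound holds trivially after enlarging $C'$. ∎

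**Lemma 5.** *Let $(P,\Theta_*)$ be a stable profile, and let $\mathcal O=\{R\Theta_*:R\in SO(d)\}$.*

(a) *For every small $A\in\mathfrak g$ there is a chain $P_A$, with the same support as $P$, such that $h_{P_A}(\Theta_*)=A\Theta_*$. Moreover, $P_A\to P$ as $A\to0$.*

(b) *Let $P'$ have the same support as $P$ and be sufficiently close to it. Put $h=h_{P'}$, and suppose $h(\Theta_*)=A\Theta_*$. In each of the following cases there is a smooth function $W$ near $\mathcal O$, comparable to $\operatorname{dist}(\cdot,\mathcal O)^2$, with the stated property:*

- *if $A=\beta I$ with $\beta>0$, then $\nabla W(U)\cdot(h(U)-\beta U)\le-cW(U)$ for some $c>0$;*
- *if $A$ is skew-symmetric, then $\nabla W\cdot h\le0$.*

*Proof.* (a) The forces at each state span $\mathbb R^{md}$ and are balanced by the row $P(x,\cdot)$. So every vector is a combination of them with coefficients summing to zero: subtract a suitable multiple of that row from any representation.

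It follows that $P'\mapsto h_{P'}(\Theta_*)$ is a submersion at $P$, among stochastic matrices with the same support. The variation of $\xi$ does not contribute, because it multiplies a zero force. The implicit function theorem gives $P_A$.

(b) The particles span $\mathbb R^d$, so $SO(d)$ acts freely near $\mathcal O$. A tubular neighbourhood of $\mathcal O$ therefore has coordinates $U=e^sR(\Theta_*+\nu)$, with $s$ and $\nu\perp\mathfrak g\Theta_*$ small. There is a unique smooth decomposition
$$h(\Theta_*+\nu)=\big(b(\nu)I+\Omega(\nu)\big)(\Theta_*+\nu)+n(\nu),$$
with $\Omega(\nu)$ skew-symmetric and $n(\nu)\perp\mathfrak g\Theta_*$. Here $n(0)=0$ and $b(0)=\beta$, where we set $\beta=0$ in the skew case.

When $P'=P$, the matrix $M=Dn(0)$ is the quotient map of Definition 2. So $M$ is Hurwitz for $P'$ near $P$. By (2), the vector field $h(U)-\beta U$ moves $s$ and $\nu$ according to
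$$\dot s=e^{(\alpha-2)s}b(\nu)-\beta,\qquad\dot\nu=e^{(\alpha-2)s}n(\nu).$$

If $\beta>0$, the linearization at $(0,0)$ is block triangular, with diagonal blocks $(\alpha-2)\beta$ and $M$. It is Hurwitz, and we take for $W$ a quadratic Lyapunov function in $(s,\nu)$.

If $\beta=0$, put $\tilde s=s-Db(0)M^{-1}\nu$, so that $\dot{\tilde s}=O(|\nu|^2)$. Let $W$ be $\tilde s^2$ plus a quadratic Lyapunov function for $M$. Then $\dot W\le(C|\tilde s|-c)|\nu|^2\le0$ near $(0,0)$. ∎

#### B.2.3 Proofs of the theorems

Put $\varepsilon_\gamma=C_0(1-\gamma)^{2/3}$, and increase $\gamma_0$ so that $\varepsilon_\gamma\le1/4$. For a transition $z=(x,y)$, let $f(U,z)$ be the table with entry $F(U(x),\gamma U(y))$ at $x$ and zero elsewhere. Its stationary mean is $h(U)$.

Whenever Lemma 5 supplies a function $W$, we fix $w>0$ so small that:

- $\{W\le3w\}$ is compact, and $f$ is smooth near it;
- the particles of any one table in this set lie within $2\varepsilon_\gamma$ of a common unit vector.

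We then put $\mathcal U=\{W<w\}$.

*Proof of Theorem 1.* Take the profile of Proposition 4 and the chain $P_{\beta I}$, for a small $\beta>0$. Define
$$b_t=\lambda_t\sigma_t^{\alpha-2},\qquad\sigma_{t+1}=(1+\beta b_t)\sigma_t,\qquad a_t=\frac{b_t}{1+\beta b_t},\qquad U_t=\frac{\Theta_t}{\sigma_t}.$$
The sequences $b_t$ and $a_t$ are deterministic and nonincreasing. We may assume that $b_0$ is small, since otherwise the probability bound is vacuous for large $C$.

The increments of $s_t=\sigma_t^{2-\alpha}$ are comparable to $\lambda_t$, and $s_{t+1}\le2s_t$. Hence
$$s_t\asymp s_0+\Lambda_t,\qquad\sum_ta_t^2\le\lambda_0\sum_t\frac{\lambda_t}{s_t^2}\le C\lambda_0\sum_t\Big(\frac1{s_t}-\frac1{s_{t+1}}\Big)\le C\lambda_0\sigma_0^{\alpha-2}.\tag{14}$$

Let $\tau$ be the first exit time of $U_t$ from $\{W<2w\}$. By (1) and (2), for $t<\tau$,
$$U_{t+1}=U_t+a_t\big(f(U_t,Z_t)-\beta U_t+\zeta_t\big),\tag{15}$$
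where $\zeta_t=O(\max_x|r(x)|/\sigma_0)$ accounts for the reward. Let $G=\sup_{W\le3w}|\nabla W|$ and $\varepsilon_0=cw/G$, with $c$ from Lemma 5. The hypothesis on $\sigma_0$, with $C$ large, ensures that $|\zeta_t|\le\varepsilon_0$.

By Taylor's formula and Lemma 5, Lemma 4 applies with $y_t=W(U_t)$, levels $w$ and $2w$, and
$$\chi(u,z)=\nabla W(u)\cdot\big(f(u,z)-\beta u\big)+G\varepsilon_0.\tag{16}$$
By (14), $\tau=\infty$ with the stated probability.

On that event, all particles of $U_t$, and hence their means, lie within $1/2$ of a unit vector. Together with (14), this proves the first assertion. By compactness, the MMD between the law represented by $U_t(x)$ and $\delta_0$ is bounded below. So $\mathrm{MMD}(\eta_t(x),\delta_0)\ge c'\sigma_t^{\alpha/2}$, and the triangle inequality gives the second assertion. ∎

*Proof of Theorem 2.*

**Step 1: the problem.** Use Proposition 4 with two particles. Choose a transcendental $\gamma$ so close to one that
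$$20\varepsilon_\gamma\le\tfrac16\sqrt{1-\gamma}.\tag{17}$$
For a chain $P$ on $\mathcal X$, define a chain on $\mathcal X\times\{0,1,2\}$ by $\tilde P((x,s),(y,s'))=P(x,y)/3$. Extend $\Theta_*$ so that it does not depend on $s$.

Then $(\tilde P,\Theta_*)$ is again a stable profile. Indeed, by (13), its linearization is $\frac13Dh_P$ on tables independent of $s$. On tables that sum to zero over $s$, it acts by the blocks $-\frac13\xi(x)\bar K_x$.

Our chain is the same extension of $P_{3\beta I}$, for a small $\beta>0$. It satisfies $h(\Theta_*)=\beta\Theta_*$, so Lemma 5(b) supplies $W$. The reward is $r(x,s)=s\,\mathsf e$. None of these choices depends on $m$. For $m=2$ the proof of Theorem 1 applies, with $a_t\le\lambda_t$ once $\sigma_0\ge1$. So assume $k=m-2\ge1$.

**Step 2: positions for the other $k$ particles.** Consider the map on $\mathbb R^k$ whose $i$th coordinate is the $(3i-1)$th smallest of the $3k$ numbers
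$$s+\gamma q_j,\qquad s\in\{0,1,2\},\quad1\le j\le k.$$
It is a $\gamma$-contraction in the maximum norm. Let $q_1\le\dots\le q_k$ be its fixed point.

We claim that these $3k$ numbers are distinct. Each $q_i$ equals some $s+\gamma q_j$. Iterating a fixed choice writes $q_i$ as a power series in $\gamma$ with eventually periodic integer coefficients. Two such series are rational functions over $\mathbb Q$, so they agree at a transcendental point only if their coefficients agree. Thus $s+\gamma q_j=s'+\gamma q_{j'}$ forces $s=s'$ and $q_j=q_{j'}$.

The largest multiplicity $n$ among the $q_i$ is therefore also the largest multiplicity among the $3k$ numbers. But $n$ equal values $q_i$ force $3n-2$ consecutive order statistics to be equal. Hence $3n-2\le n$, and $n=1$.

Give the $i$th extra particle at state $(x,s)$ the reference position $(s+\gamma q_i)\mathsf e$. We call these particles *pinned*. On a transition to $(y,s')$, at the reference positions, the vector from pinned particle $i$ to pinned target $j$ is $\gamma(s'+\gamma q_j-q_i)\mathsf e$. It vanishes for exactly one pair $(s',j)=(s_i,j_i)$, which we call the *anchor* of $i$.

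Let $u_{i,s'}$ be the force on particle $i$, at the reference positions, from the other pinned particles and the pinned targets other than the anchor. Among the $3k$ targets, $3k-3i+1$ lie above it and $3i-2$ lie below. Therefore
$$\sum_{s'}u_{i,s'}=\Big[(3k-3i+1)-(3i-2)-3\big((k-i)-(i-1)\big)\Big]\mathsf e=0.\tag{18}$$

**Step 3: the escaping pair.** Define $\sigma_t$ and $a_t$ as in Theorem 1. Let $U_t$ be the table of the first two particles, divided by $\sigma_t$. Let $\tau$ be the first time that $U_t$ leaves $\{W<2w\}$ or some pinned particle is at distance at least $\rho$ from its reference position. We will take $\rho$ small and $\sigma_0\ge1$ large, depending on $m$.

Before $\tau$, the $k$ pinned targets and $k$ pinned particles exert forces on an escaping particle that cancel up to $O(k/\sigma_0)$. So (15) holds with $|\zeta_t|\le\varepsilon_0$ for large $\sigma_0$. Lemma 4 applies to $W(U_t)$ as before, and $a_t\le\lambda_t$.

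**Step 4: the pinned particles.** Before $\tau$, a pinned particle is attracted by two escaping targets and repelled by two escaping particles. For large $\sigma_0$, the four unit vectors toward them lie within $5\varepsilon_\gamma$ of a common unit vector. Their net force is thus at most $20\varepsilon_\gamma$.

Let $\delta$ be the displacement of pinned particle $i$ at $(x,s)$. On a transition from $(x,s)$ to $(y,s')$, the force on it is
$$u_{i,s'}+\mathbf 1\{s'=s_i\}\,g(\gamma\delta'-\delta)+\zeta,$$
where $\delta'$ is the displacement of pinned particle $j_i$ at $(y,s')$. By (17), for small $\rho$,
$$|\zeta|\le20\varepsilon_\gamma+O(\rho)\le\tfrac13\sqrt{1-\gamma}.$$

If $|\delta|^2>\gamma\rho^2$, then $|\gamma\delta'|\le\sqrt\gamma\,|\delta|$. The angle bound used in Proposition 1 gives $\delta\cdot g(\gamma\delta'-\delta)\le-\sqrt{1-\gamma}\,|\delta|$.

Apply Lemma 4 to the process $\delta_t$, with $y_t=|\delta_t|^2$, steps $\lambda_t$, and levels $\gamma\rho^2$ and $\rho^2$. Take
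$$\chi=2\,\delta\cdot u_{i,s'}+2|\delta|\sqrt{1-\gamma}\,\big(\tfrac13-\mathbf 1\{s'=s_i\}\big)$$
on transitions out of $(x,s)$, and $\chi=0$ otherwise. Since $s'$ is uniform, (18) gives $\bar\chi=0$.

**Step 5: conclusion.** Let $\mathcal U_m$ be the open set on which $W(U_0)<w$ and every pinned displacement has $|\delta|^2<\gamma\rho^2$. A union bound gives $\mathbb P(\tau<\infty)\le C_m\sum_t\lambda_t^2$.

On $\{\tau=\infty\}$, the configuration $\Theta_t(x)/\sigma_t$ is bounded and has two particles of norm at least $1/2$. Its MMD from $\delta_0$ is therefore bounded below, and we conclude as in Theorem 1. ∎

*Proof of Theorem 3.* The support of $\mu$ contains a ball about some point $\sigma_0R\mathsf e$, with $\sigma_0>0$ and $R\in SO(d)$. For $\gamma$ close to one, this ball contains all particles of $\sigma_0R\Theta_*$. Let $P$ be the chain of Theorem 1. A random table for $P$ lies in $\sigma_0\mathcal U$ with some probability $p>0$.

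Choose $M$ with $(1-p)^M\le\delta/2$. Join $M$ copies of $P$ into the irreducible chain
$$P'\big((x,j),(y,j')\big)=P(x,y)\big[(1-\epsilon)\mathbf 1\{j=j'\}+\epsilon/M\big],$$
where $\epsilon\in(0,1)$ satisfies $4m^{3/2}\epsilon\le\varepsilon_0$. Its stationary law is $\xi(x)/M$. With probability at least $1-\delta/2$, some copy $j$ starts in $\sigma_0\mathcal U$. Condition on the initialization and fix such a copy.

Rescale that copy as in Theorem 1, with $\beta/M$ in place of $\beta$. Set $f=0$ on transitions that start outside the copy, so that $f$ has mean $h/M$. Then (15) holds. The error $\zeta_t$ vanishes except on transitions that leave the copy, which have stationary probability at most $\epsilon/M$. On those transitions $|\zeta_t|\le4m^{3/2}$, whatever the other copies do, because $|F|\le2m^{3/2}$ when $\alpha=1$.

In (16), replace $\varepsilon_0$ by $4m^{3/2}$ times the indicator of leaving the copy. Where $W>w$, we obtain
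$$\bar\chi\le(-cw+4m^{3/2}G\epsilon)/M\le0.$$
By Lemma 4 and (14), the copy diverges with conditional probability at least $1-\delta/2$ once $\lambda_0$ is small enough. ∎

*Proof of Theorem 4.* Use the chain $P_\Omega$ for a small nonzero skew-symmetric $\Omega$. On $\mathcal O$ we have $h(R\Theta_*)=R\Omega\Theta_*\ne0$. Shrink $w$ so that $h$ has no zero in $\{W\le3w\}$.

Put $U_t=\Theta_t/\sigma$ and $a_t=\lambda_t\sigma^{\alpha-2}$, so that $U_{t+1}=U_t+a_tf(U_t,Z_t)$. We may assume that $\sum_ta_t^2$ is small. By Lemma 5(b) and Lemma 4 with $\chi=\nabla W\cdot f$, the iterates stay in $\{W<2w\}$ with the stated probability. This gives the bounds on the norms.

On that event, the last part of Lemma 4, applied to each coordinate of $f$, shows that
$$\sum_{t<n}a_th(U_t)=U_n-U_0-\sum_{t<n}a_t\big(f(U_t,Z_t)-h(U_t)\big)$$
is almost surely bounded. Since $\sum_ta_t=\infty$, a limit of $U_t$ would have to be a zero of $h$ in $\{W\le2w\}$. There is none, so $U_t$ does not converge.

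Finally, the particles at each state stay uniformly separated, and their increments tend to zero. Convergence of the laws $\eta_t(x)$ at all states would therefore imply convergence of the labelled particles. Hence $(\eta_t)$ does not converge. ∎
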